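Claude

*Autonomous unpublished manuscript*

UDC 519.856

# SOLVABILITY OF AN ESTIMATED MINIMUM PROBLEM WITH A RANDOM LINEAR BIAS IN PLACE OF A LIPSCHITZ CONDITION

In stochastic programming the goal function $H(x)$, $x\in R^n$, is seldom available. One minimizes instead an estimate $h(x,\xi)$, such as a sample average or a kernel estimate of a probability function. Without convexity, the first thing to settle is whether the estimated problem has any local solution near a local solution $x^*$ of the true one.

Tamm bounded the probability of this event from below, in [1] for unbiased and in [2] for biased estimates. The bound of [2] involves the error of the gradient, the error of the Hessian and a random Lipschitz constant of the Hessian. The two errors are measured at one point, but the Lipschitz constant controls each realization on a whole neighbourhood. Other results also need such control. Cramér [3] dominates the third derivative, and Foutz [4] assumes uniform convergence of the Hessians. Mei, Bai and Montanari [5] use a Lipschitz condition, and Gauss and Nagler [6] a one-sided envelope of the Jacobian. Ibragimov and Has'minskii [7] use moments at single points, but of an order which grows with $n$.

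In [2] the bias is a defect to be tolerated. We ask whether a bias introduced on purpose can do the work of the Lipschitz condition. Let $H''\geqslant mI$ in a ball around $x^*$. Suppose that at each separate point of this ball the mean square errors of $h'_x$ and $h''_{xx}$ are at most $\sigma_1^2$ and $\sigma_2^2$, the latter in the Frobenius norm. Subtract from $h$ the linear function $\tau\zeta^{\mathrm T}x$, where $\zeta$ is an independent standard normal vector. We show that, if the radius of the ball is large enough (see (8)), the probability of having no local solution in it is at most an absolute constant times

$$\Psi(a,b)=\frac{a+b}{\ln(2+a/b)},\qquad a=\frac{\sigma_1^2}{\tau^2},\quad b=\frac{\sigma_2^2}{m^2}.$$

The constant does not depend on the dimension. When $n\geqslant6+\log_2(2+a/b)$, no independent linear term with the same mean square improves the order $\min\{1,\Psi\}$ in the worst case. The Frobenius norm cannot be replaced by the operator norm.

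Because of the logarithm, in a fixed dimension the linear term may be negligible compared with the sampling error. For sample averages this gives Cramér's theorem on an asymptotically normal local solution, with bounded pointwise second moments in place of domination. An example in $R^6$ shows that the same statement is false without the linear term.

Linear perturbations are a familiar means of making existing critical points nondegenerate [8], and random ones are used in [9] to find stationary points of convex problems. Here they give the existence of a local minimum. Our main tools are the Gaussian Lusin–Lipschitz estimate of Ambrosio, Brué and Trevisan [10], of which we prove a variant, and the Gaussian change of variables in the form used by Ramer [11]. The examples rest on the classical fact that a point of $R^4$ has zero $W^{2,2}$-capacity [12].

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the Frobenius norm and $\gamma$ the standard normal distribution on $R^n$. The letters $C,c$ denote positive absolute constants. A local solution is *nondegenerate* if its Hessian is positive definite. Random functions are jointly measurable, and solutions are selected measurably.

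We begin with two lemmas. The first says that a map whose derivative is close to the identity only in mean square still covers most of the space by regular points.

**Lemma 1.** *Let $F:R^n\to R^n$ be continuously differentiable, with $F$ and $F'$ bounded and $\int F\,d\gamma=0$. Put $d=\int\|F'\|^2d\gamma$. Then for every open ball $V$*

$$\gamma\{z+F(z)\mid z\in V,\ |F(z)|\leqslant1,\ \|F'(z)\|\leqslant1/2\}\geqslant1-Cd-2\gamma(R^n\setminus V).$$

Proof. Let $P_t\varphi(z)=\int\varphi(e^{-t}z+\sqrt{1-e^{-2t}}\,u)\,\gamma(du)$ be the Ornstein–Uhlenbeck semigroup. Define

$$S(z)^2=\int_0^\infty|\partial_tP_tF(z)|^2dt,\qquad M(z)=\sup_{t>0}\big(P_t\|F'\|^{3/2}(z)\big)^{2/3}.$$

If $F=\sum_jF_j$ is the Hermite expansion, then $P_tF_j=e^{-jt}F_j$ and $d=\sum_j j\int|F_j|^2d\gamma$. Hence $\int S^2d\gamma=d/2$.

By Stein's maximal theorem [13], for every symmetric diffusion semigroup the operator $\varphi\mapsto\sup_tP_t|\varphi|$ is bounded in $L^q$, $q>1$, with a constant depending only on $q$. With $q=4/3$ this gives $\int M^2d\gamma\leqslant Cd$. Also $\|F'\|\leqslant M$ everywhere, by continuity of $F'$.

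Take $z_1\ne z_2$ and put $t=|z_1-z_2|^2$. The Cauchy inequality gives $|P_tF(z_i)-F(z_i)|\leqslant\sqrt t\,S(z_i)$. For $z$ on the segment $[z_1,z_2]$ put $v=(z-z_1)/\sqrt{e^{2t}-1}$, so that $|v|^2\leqslant1/2$. We shift the variable of integration by $v$ and apply the Hölder inequality with exponents $3/2$ and $3$, as in the proof of Wang's Harnack inequality [14]:

$$\|(P_tF)'(z)\|\leqslant P_t\|F'\|(z)=\int\|F'(e^{-t}z_1+\sqrt{1-e^{-2t}}\,u)\|\,e^{v^{\mathrm T}u-|v|^2/2}\gamma(du)\leqslant e^{|v|^2}M(z_1)\leqslant2M(z_1).$$

Consequently

$$|F(z_1)-F(z_2)|\leqslant|z_1-z_2|\,\big(S(z_1)+S(z_2)+2M(z_1)\big).\tag{1}$$

Let $B=\{z\in V\mid S\leqslant1/5,\ M\leqslant1/5,\ |F|\leqslant1\}$. The Gaussian Poincaré inequality gives $\int|F|^2d\gamma\leqslant d$. Hence, by the Chebyshev inequality,

$$\gamma(R^n\setminus B)\leqslant\gamma(R^n\setminus V)+Cd.\tag{2}$$

By (1) the map $T(z)=z+F(z)$ is injective on $B$, so that

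$$\gamma(T(B))=\int_B\det(I+F')\,e^{-z^{\mathrm T}F-|F|^2/2}\,d\gamma .$$

If $\|A\|\leqslant1/2$, then $\ln\det(I+A)\geqslant\operatorname{tr}A-\|A\|^2$, because $|\operatorname{tr}A^j|\leqslant\|A\|^j$ for $j\geqslant2$. Put $D=z^{\mathrm T}F-\operatorname{tr}F'$. The inequality $e^s\geqslant1+s$ now yields

$$\gamma(T(B))\geqslant\gamma(B)-\int_BD\,d\gamma-\tfrac32d.$$

Gaussian integration by parts [15] gives $\int D\,d\gamma=0$ and $\int D^2d\gamma=\int(|F|^2+\operatorname{tr}(F')^2)\,d\gamma\leqslant2d$. Therefore

$$\Big|\int_BD\,d\gamma\Big|=\Big|\int_{R^n\setminus B}D\,d\gamma\Big|\leqslant\sqrt{2d\,\gamma(R^n\setminus B)}\leqslant\gamma(R^n\setminus B)+d/2.$$

Thus $\gamma(T(B))\geqslant1-2\gamma(R^n\setminus B)-2d$, and (2) completes the proof. ∎

The second lemma is needed only for the lower bounds.

**Lemma 2.** *There is an absolute constant $C_0$ such that for all $R,\eta>0$ one can find a random pair $(\Phi,\Gamma)$ of infinitely differentiable functions on $R^5$ with the following properties for $|w|\leqslant R$:*

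*1) $E\Phi(w)=E\Gamma(w)=0$, and each derivative of $\Phi$ and $\Gamma$ has a nonrandom bound;*

*2) $|\Phi|+|\Phi'|\leqslant\eta$, $E\|\Phi''\|^2\leqslant C_0$ and $E(\Gamma^2+|\Gamma'|^2+\|\Gamma''\|^2)\leqslant\eta$;*

*3) for every realization, $\Phi''(w)+\Gamma''(w)$ has an eigenvalue not greater than $-2$.*

Proof. We fix three smooth functions of one variable.

- $\kappa$ is 1-periodic, and $\kappa''(s)=-4$ for $1/8\leqslant|s|\leqslant1/2$. Put $A=\max\kappa''>0$.
- $\omega$ is defined on $[0,\infty)$ and satisfies $-(A+4)\leqslant\omega''\leqslant0$. Moreover, $\omega''=-(A+4)$ on $[0,1/4]$, and $\omega(r)=0$ for $r\geqslant1/4+1/(4A+16)$. Thus $0\leqslant\omega'(r)/r\leqslant1$ for $r\geqslant1/4$.
- $\psi$ is nonincreasing, equal to 1 on $[0,1/8]$ and to 0 on $[1/4,\infty)$.

Let $J$ be large and $\rho=e^{-J}$. For $u\in[-1/2,1/2]^4$ and $r=|u|$ put

$$\Phi_1(u)=\sum_{i=1}^4\kappa(u_i)+\omega(r)-\psi(r/\rho)\big(\omega(r)-\omega(0)\big),\qquad\Gamma_1(u)=-\frac2J\int_r^\infty\psi(s)\big(1-\psi(s/\rho)\big)\frac{ds}s .$$

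Both functions extend smoothly and periodically to $R^4$.

Uniformly in $J$, the functions $\Phi_1,\Phi_1'$ are bounded and $\|\Phi_1''\|\leqslant C/r$, which is square integrable over the cube. Further,

$$|\Gamma_1|\leqslant2J^{-1}\ln(1/r),\qquad|\Gamma_1'|\leqslant2/(Jr),\qquad\|\Gamma_1''\|\leqslant C/(Jr^2),$$

and $\Gamma_1''=0$ for $r<\rho/8$. So the integral of $\Gamma_1^2+|\Gamma_1'|^2+\|\Gamma_1''\|^2$ over the cube is at most $C/J$.

Let $\bar\Phi_1,\bar\Gamma_1$ be the means over the cube, and let $\nu$ be uniformly distributed on it. For $w=(u,t)\in R^4\times R$ define

$$\Phi(w)=l^2\big(\Phi_1(u/l+\nu)-\bar\Phi_1\big),\qquad\Gamma(w)=(1+t^2)\big(\Gamma_1(u/l+\nu)-\bar\Gamma_1\big).$$

Choosing first $l$ small and then $J$ large, we obtain 1) and 2).

To prove 3), let $r$ be the distance from $u/l+\nu$ to the integer lattice. In each of three cases we find a direction in which the second derivative of $\Phi+\Gamma$ is at most $-2$.

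If $r\geqslant1/4$, some coordinate of $u/l+\nu$ is at distance at least $1/8$ from the integers. In this coordinate direction the second derivative of $\Phi$ is at most $-4+1$, and that of $\Gamma$ is zero.

If $\rho\leqslant r\leqslant1/4$, take the radial direction. The second derivative of $\Phi$ is at most $A-(A+4)$. That of $\Gamma$ is nonpositive, since the radial derivative $2\psi(r)/(Jr)$ of $\Gamma_1$ is nonincreasing.

If $r\leqslant\rho$, then $\Gamma_1\leqslant-2J^{-1}\ln(1/(8\rho))$, so $\Gamma_1-\bar\Gamma_1\leqslant-1$ for large $J$. Hence $\partial_t^2(\Phi+\Gamma)\leqslant-2$. ∎

Consider now the problems

$$\min_{x\in R^n}H(x)\tag{3}$$

and

$$\min_{x\in R^n}\big\{h(x,\xi)-\tau\zeta^{\mathrm T}x\big\},\tag{4}$$

where $\zeta$ has the distribution $\gamma$ and is independent of $\xi$. Let $U=\{x\mid|x-x^*|<\delta\}$. We impose the following conditions.

1. The function $H$ is twice continuously differentiable in $U$, $H'(x^*)=0$, and $H''(x)\geqslant mI$ in $U$ for some $m>0$.
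2. For almost every $\xi$ the function $h(\cdot,\xi)$ is twice continuously differentiable in $U$.
3. There are $\sigma_1,\sigma_2>0$ such that for every $x\in U$
$$E|h'_x(x,\xi)-H'(x)|^2\leqslant\sigma_1^2,\qquad E\|h''_{xx}(x,\xi)-H''(x)\|^2\leqslant\sigma_2^2 .$$

Any bias of $h$ itself is included in $\sigma_1$ and $\sigma_2$. No supremum stands under an expectation.

**Theorem 1.** *Let the conditions 1–3 hold and let $0<\tau<m\delta$. Put*

$$a=\sigma_1^2/\tau^2,\qquad b=\sigma_2^2/m^2,\qquad p=P\{|\zeta|\geqslant m\delta/\tau-1\}.$$

*Then*

*1) with probability at least $1-C\Psi(a,\,b+(1+a)p)$ the problem (4) has a nondegenerate local solution $\hat x\in U$;*

*2) with the same probability $\hat x$ can be chosen so that*

$$|H'(\hat x)+g(\xi)-\tau\zeta|\leqslant\tau,$$

*where $g(\xi)$ is a random vector with $E|g(\xi)-h'_x(x^*,\xi)|^2\leqslant2\tau^2(nb+ap)$.*

Proof. By Condition 1, $H'$ is a $C^1$-diffeomorphism of $U$ onto its image. The image contains every $y$ with $|y|<m\delta$. Indeed, if $|y|/m<r<\delta$, then $H(x)-y^{\mathrm T}x$ has a positive outward derivative on the sphere $|x-x^*|=r$, and hence a minimum inside it.

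Put $\varrho=m\delta/\tau$ and $X(z)=(H')^{-1}(\tau z)$ for $|z|<\varrho$. Then $X'(z)=\tau H''(X(z))^{-1}$ and $|X(z)-x^*|\leqslant\tau|z|/m$.

Let $V=\{|z|<\varrho-1\}$. Take a smooth function $\chi$ with compact support in $\{|z|<\varrho\}$ such that $0\leqslant\chi\leqslant1$, $\chi=1$ on $V$ and $|\chi'|\leqslant2$. Write $\Delta(x)=h'_x(x,\xi)-H'(x)$ and define

$$G(z)=\tau^{-1}\chi(z)\Delta(X(z)),\qquad v=\int G\,d\gamma,\qquad F=G-v,$$

where $G=0$ for $|z|\geqslant\varrho$. For almost every $\xi$ the map $F$ satisfies the assumptions of Lemma 1. Its derivative is

$$F'=\chi\,(h''_{xx}-H'')(H'')^{-1}+\tau^{-1}\Delta\,(\chi')^{\mathrm T}.$$

Condition 3 and the Fubini theorem give

$$E|v|^2\leqslant a,\qquad E\int\|F'\|^2d\gamma\leqslant2b+8ap.\tag{5}$$

Let $Y_\xi$ be the complement of the set whose measure is estimated in Lemma 1. That set is a countable union of continuous images of compact sets, so no difficulty with measurability arises. With $b_1=b+(1+a)p$, Lemma 1 and (5) give

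$$E\gamma(Y_\xi)\leqslant Cb_1.\tag{6}$$

Suppose that $\zeta-v\notin Y_\xi$. Then there is $z\in V$ with $z+F(z)=\zeta-v$, $|F(z)|\leqslant1$ and $\|F'(z)\|\leqslant1/2$. At the point $\hat x=X(z)$ we have

$$h'_x(\hat x,\xi)=\tau(z+G(z))=\tau\zeta .$$

For $0\leqslant t\leqslant1$ the symmetric matrices $H''+t(h''_{xx}-H'')=(I+tF'(z))H''$, taken at $\hat x$, are nonsingular. The matrix for $t=0$ is positive definite, and hence so is $h''_{xx}(\hat x,\xi)$. Thus $\hat x$ is a nondegenerate local solution of (4). With $g=\tau v$ we also have $|H'(\hat x)+g-\tau\zeta|=\tau|F(z)|\leqslant\tau$.

We now estimate $P\{\zeta-v\in Y_\xi\}$. For fixed $\xi$, the relative entropy of the law of $\zeta-v$ with respect to $\gamma$ equals $|v|^2/2$. Apply the entropy inequality $\int\varphi\,dQ\leqslant\mathrm{Ent}(Q|\gamma)+\ln\int e^\varphi d\gamma$ to $\lambda>0$ times the indicator of $Y_\xi$:

$$\lambda P\{\zeta-v\in Y_\xi\mid\xi\}\leqslant|v|^2/2+e^\lambda\gamma(Y_\xi).\tag{7}$$

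Take expectations, use (5) and (6), and choose $e^\lambda=2+a/b_1$. This gives

$$P\{\zeta-v\in Y_\xi\}\leqslant\frac{a/2+C(2b_1+a)}{\ln(2+a/b_1)}\leqslant C\Psi(a,b_1).$$

It remains to compare $g$ with $h'_x(x^*,\xi)=\Delta(x^*)$. Integration along a segment shows that $E|\Delta(x)-\Delta(x^*)|^2\leqslant\sigma_2^2|x-x^*|^2$. Since

$$g-\Delta(x^*)=\int\big[\chi\,(\Delta(X)-\Delta(x^*))-(1-\chi)\Delta(x^*)\big]d\gamma,$$

we obtain $E|g-\Delta(x^*)|^2\leqslant2\sigma_2^2\tau^2n/m^2+2\sigma_1^2p$. This is the stated bound. ∎

Gaussian concentration gives $P\{|\zeta|\geqslant\sqrt n+s\}\leqslant e^{-s^2/2}$ for $s\geqslant0$. Also $\Psi$ increases in $b$, and $\Psi(a,2b)\leqslant4\Psi(a,b)$. Hence the probability of failure is at most $C\Psi(a,b)$ as soon as

$$m\delta\geqslant\tau\Big(1+\sqrt n+\sqrt{2\ln_+((1+a)/b)}\Big).\tag{8}$$

The quantity $\Psi(a,b)$ tends to zero when $b\to0$ and $a=o(\ln(1/b))$. So $\tau$ may be much smaller than $\sigma_1$, and this is what the next statement uses.

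**Corollary.** *Let $n$ be fixed. Let $f(\cdot,\xi)$ be twice continuously differentiable in $U$, let $E|f(x^*,\xi)|<\infty$, and suppose that*

$$\sup_{x\in U}E\big(|f'_x(x,\xi)|^2+\|f''_{xx}(x,\xi)\|^2\big)<\infty.\tag{9}$$

*Let $H=Ef(\cdot,\xi)$ have $H'(x^*)=0$ and $W=H''(x^*)$ positive definite. Let $\xi_1,\xi_2,\dots$ be independent copies of $\xi$, independent of $\zeta$, and let $k\tau_k^2\to0$ and $k\tau_k^2\ln k\to\infty$. Then, with probability tending to 1, the problem*

$$\min_{x}\Big\{\frac1k\sum_{i=1}^kf(x,\xi_i)-\tau_k\zeta^{\mathrm T}x\Big\}$$

*has a nondegenerate local solution $\hat x_k$, and it can be chosen so that*

$$\sqrt k\,(\hat x_k-x^*)=-W^{-1}\frac1{\sqrt k}\sum_{i=1}^kf'_x(x^*,\xi_i)+o_P(1).$$

*In particular, $\sqrt k(\hat x_k-x^*)$ is asymptotically normal with mean zero and covariance $W^{-1}\operatorname{Cov}(f'_x(x^*,\xi))W^{-1}$.*

Proof. By (9) the derivatives of $f$ are uniformly integrable, and hence continuous in $x$ in the mean. So $H$ is twice continuously differentiable and may be differentiated under the expectation. After decreasing $\delta$, the conditions 1–3 hold for the sample average, with $\sigma_1^2$ and $\sigma_2^2$ equal to positive constants divided by $k$.

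Then $a\to\infty$, $a=o(\ln k)$, $b=O(1/k)$, and $p$ is exponentially small in $k$. The probability of failure in Theorem 1 therefore tends to zero. The second statement of that theorem gives

$$H'(\hat x_k)=-\frac1k\sum_{i=1}^kf'_x(x^*,\xi_i)+O_P(\tau_k).$$

Since $|H'(x)|\geqslant m|x-x^*|$, we have $\hat x_k-x^*=O_P(k^{-1/2})$. It remains to linearize $H'$ at $x^*$ and to recall that $\tau_k=o(k^{-1/2})$. ∎

The second theorem shows that the order of the bound, the choice of the norm and the linear term itself are all essential.

**Theorem 2.** *Let $H(x)=|x|^2/2$, $x^*=0$, $m=1$ and $0<\delta<\infty$.*

*1) Let $a,b,\tau>0$ and $n\geqslant6+\log_2(2+a/b)$. Let $y$ be a random vector with any distribution such that $E|y|^2\leqslant n\tau^2$. There is a smooth unbiased estimate $h$ of $H$, independent of $y$, which satisfies Condition 3 with $\sigma_1^2=a\tau^2$, $\sigma_2^2=b$, and for which*

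$$P\{h(x,\xi)-y^{\mathrm T}x\text{ has no local minimum in }U\}\geqslant c\min\{1,\Psi(a,b)\}.$$

*2) For every sufficiently large $n$ and every $\sigma_1>0$ there is a smooth unbiased estimate $h$ of $H$ such that, for all $x\in U$,*

$$E|h'_x-H'|^2\leqslant\sigma_1^2,\qquad E\|h''_{xx}-H''\|_{\mathrm{op}}^2\leqslant\frac{C\ln n}n,$$

*and yet for every $y\in R^n$ the function $h(x,\xi)-y^{\mathrm T}x$ has a local minimum in $U$ with probability at most $1/n$.*

*3) For $n=6$ and $\delta=1$ there is a function $f(x,\xi)$, infinitely differentiable in $x$, which satisfies the assumptions of the Corollary with $Ef=H$, and for which*

$$\limsup_{k\to\infty}P\Big\{\frac1k\sum_{i=1}^kf(x,\xi_i)\text{ has no local minimum in }U\Big\}\geqslant e^{-1}.$$

Proof. In all three examples $w$ denotes five of the coordinates of $x$, and $z$ a group of other coordinates. We take $(\Phi,\Gamma)$ from Lemma 2 with $R=\delta$, independent of all other random elements.

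Let $\chi(z)$ be a random smooth function with values in $[0,1]$ whose first two derivatives have nonrandom bounds. Put $K=\chi(z)\Phi(w)+\Gamma(w)$. Then $EK=0$, and as $\eta\to0$, uniformly in $U$,

$$K'_z=O(\eta),\qquad E(K^2+|K'|^2)=o(1),\qquad E\|K''\|^2\leqslant C_0P\{\chi(z)\ne0\}+o(1).\tag{10}$$

Wherever $\chi(z)=1$, the matrix $K''_{ww}$ has an eigenvalue not greater than $-2$. In each example we make $\chi$ equal to 1 at all stationary points, although it vanishes with high probability at any given point. The number $\eta$ is always chosen after $\chi$.

*The first statement.* Passing to $\tau^{-2}h(\tau x,\xi)$, we may assume that $\tau=1$. Let $\iota$ equal 1 with probability $q$ and 0 otherwise.

If $a\leqslant b$, take $\chi\equiv1$, $h=H+\iota K$ and $q=\min\{1,b/(2C_0)\}$. By (10), Condition 3 holds for small $\eta$. For $\iota=1$ the Hessian of $h$ has a negative eigenvalue at every point of $U$. Since $\Psi(a,b)\leqslant2b/\ln2$, the statement follows.

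If $a>b$, put $N=\lceil\log_2(2+a/b)\rceil\leqslant n-5$. Let $z$ consist of the $N$ coordinates in which $y$ has the smallest second moments. The corresponding part $y_z$ of $y$ satisfies $E|y_z|^2\leqslant N$, so $|y_z|\leqslant2\sqrt N$ with probability at least $3/4$.

Let $\theta$ be uniformly distributed in the ball of radius $8\sqrt N$ in $R^N$. Let $\chi$ be a fixed cutoff function translated by $\theta$, equal to 1 for $|z-\theta|\leqslant3\sqrt N$ and to 0 for $|z-\theta|\geqslant4\sqrt N$. A comparison of volumes gives $P\{\chi(z)\ne0\}\leqslant2^{-N}\leqslant b/a$ for every $z$. Put

$$h=H+\iota\,(K-\theta^{\mathrm T}z),\qquad q=\min\Big\{1,\frac a{(65+2C_0)N}\Big\}.$$

By (10), the mean square errors of the gradient and of the Hessian are at most $q(64N+o(1))$ and $q(C_0b/a+o(1))$. For small $\eta$ they do not exceed $a$ and $b$.

Suppose that $\iota=1$ and $|y_z|\leqslant2\sqrt N$. Every stationary point of $h-y^{\mathrm T}x$ in $U$ satisfies $z-\theta=y_z+O(\eta)$. For small $\eta$ it follows that $\chi(z)=1$, so the point is not a local minimum. This event has probability at least $3q/4\geqslant c\min\{1,\Psi(a,b)\}$.

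*The second statement.* Let $N=n-5$ and $\alpha^2=128N^{-1}\ln n$, with $n$ so large that $\alpha\leqslant1/2$. Let $\phi_1,\dots,\phi_N$ be independent and uniform on $[0,2\pi]$. For $z\in R^N$ put

$$Z(z)=\frac1N\sum_{i=1}^N\cos(z_i/\varepsilon+\phi_i),\qquad h=H-\alpha\varepsilon^2NZ(z)+K.$$

Here $\chi(z)$ is a smooth function of $Z(z)$, equal to 0 for $Z\leqslant\alpha/8$ and to 1 for $Z\geqslant\alpha/4$. By the Hoeffding inequality, $P\{\chi(z)\ne0\}\leqslant e^{-N\alpha^2/128}=1/n$.

The Hessian of $\alpha\varepsilon^2NZ$ has operator norm at most $\alpha$, and its gradient has length at most $\alpha\varepsilon\sqrt N$. Choosing first $\varepsilon$ and then $\eta$ small, we obtain both moment bounds from (10).

Fix $y$. Let $\tilde z$ be the unique solution of the equations

$$\tilde z_i+\alpha\varepsilon\sin(\tilde z_i/\varepsilon+\phi_i)=(y_z)_i,\qquad i=1,\dots,N.$$

The angles $\vartheta_i=\tilde z_i/\varepsilon+\phi_i$ satisfy $\vartheta_i+\alpha\sin\vartheta_i=(y_z)_i/\varepsilon+\phi_i$. Modulo $2\pi$ they are therefore independent, with density $(1+\alpha\cos\vartheta)/(2\pi)$. Hence $EZ(\tilde z)=\alpha/2$, and the Hoeffding inequality gives $Z(\tilde z)\geqslant3\alpha/8$ with probability at least $1-1/n$.

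A stationary point of $h-y^{\mathrm T}x$ in $U$ satisfies the same equations up to $O(\eta)$. Their left sides have derivatives at least $1/2$, so $|z-\tilde z|=O(\eta)$, uniformly in $y$ and $\phi$. For small $\eta$, on the above event $Z(z)>\alpha/4$ and $\chi(z)=1$. Thus no stationary point is a local minimum.

*The third statement.* Now $z$ is a scalar. Starting from $k_0=m_0=1$, we construct integers $k_j,m_j$ and centred random functions $u_j$, $j\geqslant1$, where $m_{j-1}$ divides $m_j$. Write $r_j=1/(2k_jm_j)$.

At step $j$, first choose $k_j\geqslant2^jk_{j-1}$ with $k_j>4/r_{j-1}$, and so large that the following holds. Let $Q$ be the sum, divided by $k_j$, of $k_j-1$ independent random functions, each distributed as a mixture of $0,u_1,\dots,u_{j-1}$ with arbitrary weights. Then

$$P\{|Q'|+\|Q''\|<r_{j-1}/2\text{ throughout }U\}\geqslant1-1/j.\tag{11}$$

Such a choice is possible by the Chebyshev inequality on a finite net. Indeed, the summands are centred, and their derivatives up to the third order have bounds fixed at earlier steps.

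Next let $m_j$ be a large multiple of $m_{j-1}$. Let $\theta$ be uniformly distributed over the nonzero multiples of $1/m_j$ in $(-1/m_{j-1},1/m_{j-1})$. Take $\chi(z)$ to be a smooth function of $k_jz-\theta$ with period $1/m_{j-1}$. It equals 1 when $k_jz-\theta$ is within $1/(4m_j)$ of a multiple of $1/m_{j-1}$, and 0 when this distance is at least $1/(3m_j)$.

For any given $z$, at most two values of $\theta$ give $\chi(z)\ne0$. For $|z|<r_j$, none does. With the corresponding function $K=K_j$ put

$$u_j(x)=-\theta z+k_jK_j(x).$$

By (10), taking first $m_j$ large and then $\eta$ small, we obtain

$$\sup_{x\in U}E(u_j^2+|u_j'|^2+\|u_j''\|^2)\leqslant3,\qquad|\partial_zK_j|<\frac1{4k_jm_j}\ \text{ in }U.\tag{12}$$

Let $f=H+u_j$ with probability $1/k_j$, in which case we say that the observation has level $j$. With the remaining probability let $f=H$. Then $Ef=H$, and (9) follows from (12).

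Take $k=k_j$. Consider the event that exactly one of the $k$ observations has level $j$ and none has a higher level. Its probability is $(1-\sum_{i\geqslant j}1/k_i)^{k-1}$, which tends to $e^{-1}$. Conditionally on this event, the sample average equals

$$H+Q-\theta z/k+K_j,$$

with $Q$ as in (11). Suppose that the inequality in (11) holds. At a stationary point in $U$,

$$z=-\partial_zQ+\theta/k-\partial_zK_j,\tag{13}$$

so that $|z|<r_{j-1}/2+2/k<r_{j-1}$. In this range all cutoff functions of lower levels vanish. Hence $-k\,\partial_zQ$ is a sum of values of $\theta$ from lower levels, and so a multiple of $1/m_{j-1}$. By (12) and (13), $k z-\theta$ is within $1/(4m_j)$ of such a multiple, that is, $\chi(z)=1$.

The Hessian of the sample average with respect to $w$ then has an eigenvalue at most $1+1/4-2<0$. So there is no local minimum in $U$. Letting $j\to\infty$ completes the proof. ∎

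Under (8), Theorem 1 and the first statement of Theorem 2 determine the worst-case probability of failure up to absolute constants for $n\geqslant6+\log_2(2+a/b)$. For smaller $n$ only the upper bound is asserted. Like the theorems of [2] and [3], our results establish existence. They do not say how to recognize $\hat x$ among the other local solutions of (4).

## REFERENCES

1. *Tamm, E.* Math. Operationsforsch. Statist. Ser. Optim., 1980, **11**, 3, 487–497.
2. *Tamm, E.* Proc. Estonian Acad. Sci. Phys. Math., 1992, **41**, 1, 1–6.
3. *Cramér, H.* Mathematical Methods of Statistics. Princeton Univ. Press, 1946.
4. *Foutz, R. V.* J. Amer. Statist. Assoc., 1977, **72**, 147–148.
5. *Mei, S., Bai, Y., Montanari, A.* Ann. Statist., 2018, **46**, 6A, 2747–2774.
6. *Gauss, J., Nagler, T.* Asymptotics for estimating a diverging number of parameters – with and without sparsity. arXiv:2411.17395.
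7. *Ibragimov, I. A., Has'minskii, R. Z.* Statistical Estimation: Asymptotic Theory. New York, Springer, 1981.
8. *Drusvyatskiy, D., Ioffe, A. D., Lewis, A. S.* SIAM J. Optim., 2016, **26**, 1, 513–534.
9. *Areces, F., Duchi, J. C., Sommers, M.* Random tilts to find stationary points in stochastic convex optimization. arXiv:2609.17798.
10. *Ambrosio, L., Brué, E., Trevisan, D.* Adv. Math., 2018, **339**, 426–452.
11. *Ramer, R.* J. Funct. Anal., 1974, **15**, 166–187.
12. *Adams, D. R., Hedberg, L. I.* Function Spaces and Potential Theory. Berlin, Springer, 1996.
13. *Stein, E. M.* Topics in Harmonic Analysis Related to the Littlewood–Paley Theory. Princeton Univ. Press, 1970.
14. *Wang, F.-Y.* Probab. Theory Related Fields, 1997, **109**, 417–424.
15. *Bogachev, V. I.* Gaussian Measures. Providence, Amer. Math. Soc., 1998.

**Summary.** A goal function, strongly convex near its minimum, is replaced by a twice continuously differentiable estimate. Only the pointwise mean square errors of the gradient and, in the Frobenius norm, of the Hessian are bounded. An independent Gaussian linear term is added. The probability that the resulting problem has no local solution in a sufficiently large ball is bounded with a constant independent of the dimension. In sufficiently high dimension the order of the bound is optimal among independent linear terms with the same mean square. For sample averages in a fixed dimension, a linear term of order $o(k^{-1/2})$ yields an asymptotically normal local solution under pointwise second moment bounds. Without that term the conclusion fails in $R^6$.
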